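\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Fhat}{\widehat{\mathcal{F}}}
\newcommand{\Dhat}{\widehat{\mathcal{D}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Adaptive Robust Model Predictive Control:\\
A Short Analysis by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recursive feasibility and
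input-to-state stability (ISS) of the adaptive robust predictive controller of
Sinha, Harrison, Richards, and Pavone. We keep their setting of compact convex
constraints, a convex terminal cost, and valid nested confidence sets. Stability
follows from one elementary inequality for convex functions and a scalar
induction, without continuity lemmas or an ISS-Lyapunov theorem. The resulting
bound is explicit and takes the compound disturbance as its input. It requires the
origin to be interior to the initial feasible set, a condition that the original
statement leaves implicit. Its gain depends on finitely many of the learned
disturbance sets, and on none of them if the noise set has an interior point.
Finally, two examples show that neither the interiority condition nor this
dependence can be removed in general.
\end{abstract}

\section{Introduction}
A controller that learns part of its model online must respect constraints and
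remain stable while the model changes. Sinha et al.~\cite{sinha} address this
problem for linear systems with an unknown additive nonlinearity. They subtract the
part of the estimated nonlinearity that the input can reach, and leave the rest to
robust model predictive control (MPC). Their main result has two parts: the scheme
is recursively feasible and safe \cite[Thm.~2]{sinha}, and it is input-to-state
stable (ISS) on its feasible set \cite[Thm.~3]{sinha}. In this note, we derive both
parts directly from the fact that the feasible control plans form a convex set that
is invariant under time shifts.

\medskip\noindent\textbf{Related Work.}
We first recall the usual route to such results, and then the work closest to ours.

\emph{ISS-Lyapunov arguments} bound the optimal cost by comparison functions,
establish a continuity property, and invoke a general theorem such as that of Jiang
and Wang~\cite{jiang}. Goulart et al.~\cite{gkm} do this for affine disturbance
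feedback with polytopic data, and Bujarbaruah et al.~\cite{bujar} for uncertainty
sets that are updated online. The proof in \cite{sinha} is modelled on the latter.
It imports three results: an upper bound on the optimal cost and a lemma on uniform
continuity, both from \cite{limon}, and an ISS-Lyapunov theorem for time-varying
systems. The extended version~\cite{sinha2} retains the ISS-Lyapunov framework, as
do more recent analyses of related schemes~\cite{schildbach,leeman}.

\emph{Convexity arguments} appear in the work of Goulart and Kerrigan
\cite{gk,thesis}, to whom we owe the idea of obtaining robustness from a convex
value function. They treat an expected quadratic cost and a fixed disturbance set
with the origin in its interior, and conclude through an ISS-Lyapunov function. In
the adaptive setting the disturbance set can be lower dimensional or shrink to a
point, and the planned feedback gains can grow without bound as it does.

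Our other tools are also classical. The shifted plan is that of \cite{gkm}, and the
reading of a maximal invariant set as a constraint over an infinite horizon comes
from \cite{kg,chisci}. Lemma~\ref{lem:chord} is the usual first step in showing
that bounded convex functions are locally Lipschitz (cf.~\cite[\S10]{rock}). The
recursion $y^+\le y-cy^2$ is familiar from the analysis of gradient
descent~\cite{nesterov}.

\medskip\noindent\textbf{Contributions.}
We replace the three imported results with a two-line convexity inequality and one
induction. The proof relies on no lemma of \cite{sinha} and on no outside stability
theory. We prove recursive feasibility under exactly the original assumptions
(Theorem~\ref{thm:feas}). We prove ISS with respect to the compound disturbance on
the whole feasible set, with explicit comparison functions, provided that this set
is a neighborhood of the origin (Theorem~\ref{thm:iss}). As in \cite{sinha}, the
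closed loop is regarded as a time-varying system, so its gain may depend on the
sequence of uncertainty sets. If the origin is interior to the noise set, the
neighborhood condition is automatic and one gain serves for all sequences. The
examples in \S\ref{sec:ex} show that, for degenerate noise sets, the stability claim
is false without these two qualifications.

\section{Problem Formulation}
We recall the setting of \cite{sinha}. The system is
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),\qquad v(t)\in\calV,
\end{equation}
with constraints $x(t)\in\calX\subset\R^n$ and $u(t)\in\calU\subset\R^m$. The sets
$\calX,\calU,\calV$ are compact and convex and contain the origin. The matrix $B$
has full column rank, and we write $B^\dagger=(B^\top B)^{-1}B^\top$ and
$P=BB^\dagger$. The stage cost is $h(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.
Norms are Euclidean, balls are closed, and $\oplus$ and $\ominus$ denote the
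Minkowski sum and the Pontryagin difference.

\begin{assumption}[structure and learning]\label{as:learn}
We have $f(x)=W\phi(x)$, where $\phi$ is known and $\|\phi\|\le1$ on $\calX$. For
each row $w_i$ of $W$, an estimator supplies estimates $\hat w_i(t)$ and bounded
sets $\calW_i(0)\supseteq\calW_i(1)\supseteq\cdots$. With probability at least
$1-\delta$, we have $\hat w_i(t)-w_i\in\calW_i(t)$ for all $i$ and $t$.
\end{assumption}

We work on this event throughout, so all our arguments are deterministic.

\medskip\noindent\textbf{The Controller.}
Let $\hat f_i(x,t)=\hat w_i(t)^\top\phi(x)$ and
$\varepsilon_i(t)=\sup\{\|w\|:w\in\calW_i(t)\}$, and define
\begin{align*}
\calD(t)&=\{z:|z_i|\le\varepsilon_i(t)\ \ \forall i\},&
\Fhat(t)&=\{z:|z_i|\le\|\hat w_i(j)\|+2\varepsilon_i(j)\ \ \forall i,\ \forall j\le t\},\\
\calU(t)&=\calU\ominus B^\dagger\Fhat(t),&
\Dhat(t)&=(I-P)\Fhat(t)\oplus P\calD(t)\oplus\calV .
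\end{align*}
By construction, the sets $\Dhat(t)\supseteq\calV$ are convex and nonincreasing in
$t$, and the sets $\calU(t)\subseteq\calU$ are closed, convex, and nondecreasing.

\begin{assumption}[terminal ingredients]\label{as:term}
The terminal cost $V_N:\R^n\to\R_+$ is continuous and convex, $V_N(0)=0$, and for
some gain $K$,
\[
V_N((A-BK)x)+h(x,-Kx)\le V_N(x)\quad\text{for all }x.
\]
The terminal set $\calO(t)$ is the maximal robust positive invariant set of
$x^+=(A-BK)x+d$, $d\in\Dhat(t)$, under the constraint
$(x,-Kx)\in\calX\times\calU(t)$.
\end{assumption}

Fix a horizon $N\ge1$. A \emph{plan} $\pi=(x_0,(\bar u_k),(K_{k,j}))$ turns
disturbances $d_0,d_1,\dots$ into states and inputs by
\begin{equation}\label{eq:plan}
x_{k+1}=Ax_k+Bu_k+d_k,\qquad u_k=\bar u_k+\sum_{j<k}K_{k,j}d_j\qquad(0\le k<N).
\end{equation}
Its nominal states $\bar x_k$ are those obtained with zero disturbances. Its cost
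\[
C(\pi)=V_N(\bar x_N)+\sum_{k<N}h(\bar x_k,\bar u_k)
\]
is a convex function of $\pi$. Let $\Pi_t$ be the set of plans that are
\emph{feasible at time $t$}, meaning that
\begin{equation}\label{eq:con}
(x_k,u_k)\in\calX\times\calU(t)\ \ (k<N),\qquad x_N\in\calO(t),
\qquad\text{for all }d_0,\dots,d_{N-1}\in\Dhat(t).
\end{equation}
The robust MPC problem is
\begin{equation}\label{eq:mpc}
J_t(x)=\min\{C(\pi):\pi\in\Pi_t,\ x_0=x\},
\end{equation}
with $J_t(x)=\infty$ if there is no such plan.\footnote{A finite minimum is
attained. The gains may be taken to vanish on $\Dhat(t)^\perp$. They are then
bounded, because $K_{k,j}d$ is a difference of two points of $\calU$ for each
$d\in\Dhat(t)$. The set $\Pi_t$ is closed by Lemma~\ref{lem:plans}(a).}
We write $\calX_N=\{x:J_0(x)<\infty\}$ and suppose that this set is nonempty. With
$u^\star(x,t)$ the input $\bar u_0$ of any minimizer, the controller applies
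\begin{equation}\label{eq:law}
u(t)=u^\star(x(t),t)-B^\dagger\hat f(x(t),t).
\end{equation}

\medskip\noindent\textbf{Input-to-State Stability.}
In terms of the \emph{compound disturbance} $d(t)=v(t)+f(x(t))-P\hat f(x(t),t)$,
the closed loop reads
\begin{equation}\label{eq:loop}
x(t+1)=Ax(t)+Bu^\star(x(t),t)+d(t).
\end{equation}
Each sequence of sets $\Fhat(t),\Dhat(t)$ makes \eqref{eq:loop} a time-varying
system with input $d$.

\begin{definition}[ISS]
System \eqref{eq:loop} is \emph{ISS with region of attraction $\calX_N$} if there
are functions $\beta$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K$
such that every trajectory with $x(0)\in\calX_N$ and $d(k)\in\Dhat(k)$ for all $k$
satisfies
\begin{equation}\label{eq:iss}
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma\big(\max_{k<t}\|d(k)\|\big)
\quad\text{for all }t\ge0,
\end{equation}
where an empty maximum is zero.
\end{definition}

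The input here is $d$, as in the proof of \cite[Thm.~3]{sinha}. It cannot be $v$
alone, since a constant $f\notin\mathrm{Range}(B)$ moves the state off the origin
even when $v\equiv0$.

\section{Analysis of the Adaptive Robust MPC}
We first record what the cancellation leaves behind and how feasible plans behave
under a time shift. We then prove the two theorems. Assumptions~\ref{as:learn}
and~\ref{as:term} are in force throughout.

\subsection{Cancellation and Shifted Plans}

\begin{lemma}\label{lem:cancel}
If \eqref{eq:mpc} is feasible at time $t$ from $x(t)$, then $u(t)\in\calU$ and
$d(t)\in\Dhat(t)$.
\end{lemma}
\begin{proof}
Evaluate $f$ and $\hat f(\cdot,t)$ at $x(t)\in\calX$. For $j\le t$ we have
$|f_i|\le\|w_i\|\le\|\hat w_i(j)\|+\varepsilon_i(j)$ and
$|f_i-\hat f_i|\le\varepsilon_i(t)\le\varepsilon_i(j)$. Hence
$f,-\hat f\in\Fhat(t)$ and $f-\hat f\in\calD(t)$. Now use $u^\star\in\calU(t)$ and
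$d=(I-P)f+P(f-\hat f)+v$.
\end{proof}

Extend every plan by setting $u_k=-Kx_k$ for all $k\ge N$. By maximality,
$\calO(t)$ is the set of all states from which this feedback satisfies the
constraints forever, whatever the disturbances in $\Dhat(t)$. The terminal set
therefore drops out, and \eqref{eq:con} is equivalent to
\begin{equation}\label{eq:forever}
(x_k,u_k)\in\calX\times\calU(t)\quad\text{for all }k\ge0
\text{ and all }d_0,d_1,\ldots\in\Dhat(t).
\end{equation}
For $d\in\R^n$, define the \emph{shift} $S_d\pi$ by fixing $d_0=d$ and discarding
stage $0$. This is again a plan, because $u_N=-Kx_N$ is affine in
$d_1,\dots,d_{N-1}$. It starts at $\bar x_1+d$ and depends affinely on $d$.

\begin{lemma}\label{lem:plans}
For every $t\ge0$:
\begin{enumerate}
\item[(a)] $\Pi_t$ is closed and convex, and
$S_d\Pi_t\subseteq\Pi_t\subseteq\Pi_{t+1}$ for all $d\in\Dhat(t)$;
\item[(b)] $C(S_0\pi)\le C(\pi)-h(x_0,\bar u_0)$ for every plan $\pi$;
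\item[(c)] $J_t$ is convex and $J_t(0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) can be read off \eqref{eq:forever}, since $(x_k,u_k)$ is affine in $\pi$,
$\Dhat(t)$ shrinks, and $\calU(t)$ grows. Part (b) is the inequality of
Assumption~\ref{as:term} at $\bar x_N$. In (c), $J_t$ is a partial minimum of a
convex function over a convex set, hence convex. Take any $\pi\in\Pi_t$. Iterating
(b) gives $\sum_k\bar x_k^\top Q\bar x_k\le C(\pi)$, so $\bar x_k\to0$. For
$k\ge N$, the plan $S_0^k\pi\in\Pi_t$ simply applies $u=-Kx$ from $\bar x_k$. Its
limit $\pi^0\in\Pi_t$ applies $u=-Kx$ from the origin, at zero cost.
\end{proof}

\subsection{Feasibility and Stability}

\begin{theorem}[recursive feasibility]\label{thm:feas}
Let Assumptions~\ref{as:learn} and~\ref{as:term} hold, and let $x(0)\in\calX_N$.
Then, in the closed loop \eqref{eq:sys}, \eqref{eq:law}, problem \eqref{eq:mpc} is
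feasible at every time $t$, and $x(t)\in\calX$, $u(t)\in\calU$, and
$d(t)\in\Dhat(t)$.
\end{theorem}
\begin{proof}
Suppose \eqref{eq:mpc} is feasible at time $t$, and let $\pi$ be the chosen
minimizer. Then $x(t)\in\calX$, and Lemma~\ref{lem:cancel} gives $u(t)\in\calU$ and
$d(t)\in\Dhat(t)$. The plan $S_{d(t)}\pi$ starts at $x(t+1)$ and lies in
$\Pi_{t+1}$ by Lemma~\ref{lem:plans}(a).
\end{proof}

Stability rests on the following inequality.

\begin{lemma}\label{lem:chord}
Let $g:E\to[0,\infty]$ be convex on a subspace $E\subseteq\R^n$, with $g\le1$ on
the ball of radius $\rho>0$ about the origin of $E$. Then
$g(z)\le g(0)+\|z\|/\rho$ whenever $g(z)\le1$.
\end{lemma}
\begin{proof}
Put $\lambda=\|z\|/\rho$. The cases $\lambda=0$ and $\lambda\ge1$ are trivial.
Otherwise, $g(z)\le(1-\lambda)g(0)+\lambda g(z/\lambda)\le g(0)+\lambda$.
\end{proof}

We need two constants. The nominal trajectory of a feasible plan lies in the compact
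set $Z=\calX^{N+1}\times\calU^N$. Scaling $h$ and $V_N$ by a common positive factor
does not change the controller, so we normalize them to make the cost, as a function
of the nominal trajectory, at most $1$ on
\begin{equation}\label{eq:norm}
\{z_1+z_2-z_3:z_1,z_2,z_3\in Z\}\supseteq Z.
\end{equation}
Let $q>0$ be the least eigenvalue of $Q$ after this scaling. Next, the set
$\Delta_t=\{d-d':d,d'\in\Dhat(t)\}\supseteq\Dhat(t)$ is convex and symmetric. Within
its linear span, it therefore contains a ball of some radius $\rho_t>0$ about the
origin.

\begin{theorem}[stability]\label{thm:iss}
Let Assumptions~\ref{as:learn} and~\ref{as:term} hold, and let $\calX_N$ contain
the ball of radius $2r>0$ about the origin. Put $c=qr^2$, $T=\lceil2/c^2\rceil$,
and $\rho=\min\{r,\rho_0,\dots,\rho_{T-1}\}$. Then \eqref{eq:loop} is ISS with
region of attraction $\calX_N$, with
\[
\beta(s,t)=\Big(\frac{s}{q(r+cts)}\Big)^{1/2},\qquad
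\gamma(s)=\Big(\frac{4s}{q^2c^3\rho}\Big)^{1/4}.
\]
\end{theorem}
\begin{proof}
Let $y_k=J_k(x(k))$, and let $\pi$ be the minimizer chosen at time $k$. As above,
$S_{d(k)}\pi\in\Pi_{k+1}$ starts at $x(k+1)$, so feasibility persists and
$q\|x(k)\|^2\le y_k\le1$. Likewise $q\|x\|^2\le J_k(x)\le1$ on $\calX_N$, which
shows that $c\le1/4$.

\emph{One step.} Lemma~\ref{lem:chord} applied to $J_k$ gives $y_k\le\|x(k)\|/r$.
By Lemma~\ref{lem:plans}(b),
\[
C(S_0\pi)\le y_k-q\|x(k)\|^2\le\psi(y_k),\qquad\text{where }\psi(y)=y-cy^2 .
\]
Since $S_{d-d'}\pi=S_0\pi+S_d\pi-S_{d'}\pi$, the convex function
$d\mapsto C(S_d\pi)$ is at most $1$ on $\Delta_t$ by \eqref{eq:norm}. So
Lemma~\ref{lem:chord} gives
\begin{equation}\label{eq:far}
y_{k+1}\le C(S_{d(k)}\pi)\le\psi(y_k)+\|d(k)\|/\rho_k .
\end{equation}
If $y_k\le c$, then $q\|\bar x_1\|^2\le C(S_0\pi)\le c$, so $\|\bar x_1\|\le r$.
The convex function $d\mapsto J_{k+1}(\bar x_1+d)$ is then at most $1$ on the ball
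of radius $r$, and at most $C(S_0\pi)$ at $d=0$. So Lemma~\ref{lem:chord} also
gives
\begin{equation}\label{eq:near}
y_{k+1}\le\psi(y_k)+\|d(k)\|/r\qquad\text{if }y_k\le c .
\end{equation}

\emph{Iteration.} Fix $t$, define $a\ge0$ by $ca^2=\max_{k<t}\|d(k)\|/\rho$, and
let $b_k=y_0/(1+cky_0)$. Note that $\psi(b_k)\le b_k/(1+cb_k)=b_{k+1}$, and that
$\psi$ is increasing on $[0,2]$. Suppose first that $a\le c/2$. We show by induction
that $y_k\le b_k+a$ for $k\le t$, which is clear for $k=0$. For $k<T$ we use
\eqref{eq:far}. For $k\ge T$ the induction hypothesis gives $y_k\le1/(cT)+a\le c$,
and we use \eqref{eq:near}. In both cases, for $k<t$,
\[
y_{k+1}\le\psi(b_k+a)+ca^2\le\psi(b_k)+a\le b_{k+1}+a .
\]
Hence $y_t\le b_t+2a/c$. This bound also holds when $a>c/2$, because $y_t\le1$.
Now use $q\|x(t)\|^2\le y_t$ and $y_0\le\|x(0)\|/r$, and take square roots to
obtain \eqref{eq:iss}.
\end{proof}

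\begin{remark}[the radius $r$]\label{rem:r}
A region of attraction is customarily a neighborhood of the origin, but
\cite{sinha} does not list this as a hypothesis. It is automatic outside degenerate
cases. For $d\in\Dhat(0)$ the plan $S_d\pi^0\in\Pi_0$ starts at $d$, and
$\calD(0)\subseteq\Fhat(0)$, so
$\calX_N\supseteq\Dhat(0)\supseteq\calD(0)\oplus\calV$. Thus $r$ exists if the
origin is interior to $\calV$, or if $\varepsilon_i(0)>0$ for every $i$.
\end{remark}

\begin{remark}[the radius $\rho$]\label{rem:rho}
The function $\beta$ and the time $T$ depend only on data known at $t=0$. If
$\calV$ contains a ball of $\R^n$ of radius $\rho_\calV>0$, we may take
$\rho_t=\rho_\calV$ for all $t$. Then $\gamma$ is also independent of the
estimator's output, and the proof needs neither $T$ nor \eqref{eq:near}.
\end{remark}

For the LQR terminal cost suggested in \cite{sinha}, the standard device of taking
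the square root of a quadratic cost makes the recursion linear.

\begin{corollary}\label{cor:exp}
In the setting of Theorem~\ref{thm:iss}, suppose that $V_N$ is a quadratic form and
that $\calV$ contains a ball of $\R^n$ of radius $\rho_\calV>0$. Then, with
$\lambda=\sqrt{1-c}$,
\[
\sqrt q\,\|x(t)\|\le\frac{\lambda^t}{r}\|x(0)\|
+\frac1{\rho_\calV}\sum_{k<t}\lambda^{t-1-k}\|d(k)\| .
\]
\end{corollary}
\begin{proof}
Now $\sqrt C$ is a seminorm, so Lemma~\ref{lem:chord} applies to $\sqrt{J_k}$ and
to $d\mapsto\sqrt{C(S_d\pi)}$. The first application gives
$\sqrt{y_k}\le\|x(k)\|/r$, whence $C(S_0\pi)\le(1-c)y_k$. The second then gives
$\sqrt{y_{k+1}}\le\lambda\sqrt{y_k}+\|d(k)\|/\rho_\calV$, which we iterate.
\end{proof}

\section{Examples}\label{sec:ex}
The proofs above do not use this section. Its purpose is to show that the conditions
discussed in Remarks~\ref{rem:r} and~\ref{rem:rho} come from the problem and not
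from our method. Both examples satisfy the assumptions of \cite{sinha}, with
$\calV=\{0\}$, $W=0$, $\phi\equiv1$, and $Q$ and $R$ equal to identity matrices
before normalization.

\medskip\noindent\textbf{Origin on the Boundary.}
We adapt the familiar cone example of a discontinuous value function in parametric
convex optimization. Let $W$ be known exactly, and take $N=1$, $B=I_3$,
$A=K=\mathrm{diag}(1,1,0)$, $V_N(x)=2\|x\|^2$, and
\[
\calX=[-2,2]^3,\qquad
\calU=\{\mu\in\R^3:\|(\mu_1,\mu_2-\mu_3)\|\le\mu_3\le1\}.
\]
Then $d\equiv0$ and $\calO(t)=\{(0,0)\}\times[-2,2]$. From
$x(0)=(-\sin\theta,\cos\theta-1,0)$ with $0<\theta<1$, the terminal constraint
forces an input of the form $(\sin\theta,1-\cos\theta,\mu_3)$. This lies in $\calU$
exactly when $\mu_3=1$. So $x(1)=(0,0,1)$ however small $\theta$ is, and
\eqref{eq:iss} fails. Hence the interiority hypothesis cannot be dropped.

\medskip\noindent\textbf{Collapsing Disturbance Sets.}
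Here the origin is interior to $\calX_N$, but no single pair $(\beta,\gamma)$ covers
all runs of the estimator. For $\xi\in\R^7$ and $u\in\calU=[-2,2]^2$, let
$A\xi+Bu=(u,\xi_1,\xi_2,\xi_6,\xi_7,0)$, so that $A^3=0$. Take $N=2$, $K=0$,
$V_N(\xi)=\sum_{k=0}^2\|A^k\xi\|^2$, and the convex set
\[
\calX=\Big\{\xi\in[-2,2]^7:\ |\xi_2|,|\xi_4|\le1,\ \ \xi_5\le1+\xi_2,\ \
\xi_3\le\sqrt{(1-\xi_4)(1+\xi_2)}\Big\}.
\]
The cost of a plan is $3\|\bar u_0\|^2+3\|\bar u_1\|^2$ plus a function of $x_0$.
Only $w_1$ is uncertain, with $\hat w_1(0)=0$ and $\calW_1(0)=[-\frac12,\frac12]$.

Let $0<\epsilon\le\frac12$, $\eta=\sqrt{1-\epsilon^2}$, and
$x(0)=(0,\dots,0,1+\eta)$. The first transition reveals $w_1$, and $x(0)$ determines
$\epsilon$. A valid estimator may therefore report $\hat w_1(t)=w_1-\epsilon$ and
$\calW_1(t)=[-\epsilon,\epsilon]$ for $t\ge1$. All disturbances lie on the first
axis, and we write them as scalars. Then $\Dhat(t)=\calW_1(t)$, $d(0)=0$, and
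$d(t)=\epsilon$ for $t\ge1$. Moreover, $\calU(t)\supseteq[-1,1]^2$, and
\[
\calO(t)=\{\xi\in\calX:\ \xi_1\le\sqrt{1-\xi_2},\ \ \xi_6\le1,\ \ \xi_7\le1\}
\subseteq\calX_N
\]
is a neighborhood of the origin.

At $t=0$, the plan $u_0=0$, $u_1=(-\frac12,\eta)$ is feasible. Any feasible plan
stays feasible when $\bar u_0$ and $K_{1,0}$ are set to zero. Indeed, the conditions
on $x_2$ that involve neither $\xi_3$ nor $\xi_4$ are inherited from the case
$d_0=0$ and force $\xi_2\ge\eta$, and the others hold because $\xi_4=0$ and
$|\xi_3|\le\frac12$. Hence $u^\star(x(0),0)=0$. We claim that $u^\star=(0,\eta)$
from then on, so that
\[
x(1)=(0,0,0,0,0,1+\eta,0),\quad x(2)=(\epsilon,\eta,0,0,1+\eta,0,0),\quad
x(t)=(\epsilon,\eta,\epsilon,\eta,0,0,0)\ \ (t\ge3).
\]
At each of these states, $x_1\in\calX$ forces the second entry of $\bar u_0$ to be
at least $\eta$. The plan $u_0=(0,\eta)$, $u_1=(-d_0,d_0/\epsilon)$ attains this
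bound and has $\bar u_1=0$. It has $x_1\in\calX$, and its terminal state
$x_2=(d_1-d_0,\,d_0/\epsilon,\,d_0,\,\eta,0,0,0)$ lies in $\calO(t)$, as one checks
at $d_0=\pm\epsilon$ using $\epsilon^2\le2(1-\eta)$. So this plan is optimal, every
minimizer has the same nominal inputs, and the claim follows.

Thus $\|x(t)\|\ge1$ for all $t\ge2$, although $\|d(t)\|\le\epsilon$ for all $t$. A
pair $(\beta,\gamma)$ common to these runs would satisfy $\gamma(\epsilon)\ge1$ for
arbitrarily small $\epsilon$, which is impossible. The planned gain $1/\epsilon$ is
what the factor $1/\rho_k$ in \eqref{eq:far} accounts for.

\section{Conclusions and Future Work}
The guarantees of \cite{sinha} reduce to two properties of the set of feasible
plans. Shift invariance gives recursive feasibility, and convexity gives an explicit
ISS bound whenever the feasible set is a neighborhood of the origin. We have not
tried to optimize the constants. It would be useful to know which estimators or
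constraint sets admit a gain that is independent of the data when the noise set has
empty interior.

\end{document}
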